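# Limits of Smoothing by Heavy-Tailed Stochastic Gradient Descent: Critical Radii for Implicit Graduated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graduated optimization relies on the noise of stochastic gradient descent (SGD) to smooth a nonconvex function. Its analysis assumes that the function smoothed to degree $\delta$ is well behaved within distance $R\delta$ of its minimizer, with $R=3$. We determine how large $R$ must be, in terms of the condition number $\kappa$, under isotropic $\alpha$-stable noise with $1<\alpha<2$. First, for $\sigma$-nice functions the critical radius is $\kappa^{1/\alpha}$, up to a factor smaller than $\sqrt{\log\kappa}$. Second, for weakly nice functions it is $\Theta(\kappa)$, the same order as for gradient descent without noise. Third, failure below these radii is permanent. On our examples, from almost every initial point, SGD almost surely stays a positive distance from the global minimizer for all time. This holds for all batch sizes and all learning rates up to $2/L$, where $L$ is the smoothness constant, even if they are chosen adaptively with full knowledge of the function.

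## 1 Introduction

### 1.1 Background

Gradient noise can help an optimizer leave local minima. Kleinberg et al. (2018) explained this through the auxiliary sequence $y_t:=x_t-\eta\nabla f(x_t)$. If SGD takes the step $x_{t+1}=y_t-\delta u_t$ with centered noise $u_t$, then
$$\mathbb E[y_{t+1}\mid y_t]=y_t-\eta\nabla\hat f_\delta(y_t),$$
where $\hat f_\delta$ is the convolution of $f$ with the law of $\delta u_t$. For bounded noise, they proved that the iterates stay near a target point if $\hat f_\delta$ is one-point strongly convex toward it. Vardhan and Stich (2022) gave related guarantees for perturbed SGD.

**Graduated optimization.** Graduated optimization (Blake and Zisserman, 1987) minimizes $\hat f_\delta$ for a decreasing sequence of values of $\delta$. Hazan et al. (2016) proved that an explicit version of this method finds the global minimum of a $\sigma$-nice function, for which $\hat f_\delta$ is strongly convex on a ball of radius $3\delta$. Sato and Iiduka (2023, 2025) proposed an implicit version, in which the learning rate and batch size of ordinary SGD control $\delta$. The revised version of their 2023 paper allows heavy-tailed noise. It also introduces weakly nice functions, replacing strong convexity by the Polyak–Łojasiewicz (PL) and quadratic growth (QG) conditions on the same ball.

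**Lower bounds and heavy tails.** Ma et al. (2019) proved exponential oracle lower bounds for a general class of nonconvex functions. Ozgul et al. (2026) proved exponential hitting-time bounds for SGD with Gaussian noise and a small fixed learning rate, on functions for which decay succeeds. Under suitable regularity conditions, slow Gaussian annealing eventually finds the global minimum (Chiang et al., 1987). With heavy tails, exit times from wells are polynomial in the inverse noise level (Nguyen et al., 2019; Wang and Rhee, 2025). The closest negative result is that of Pavlyukevich (2007): polynomially cooled Lévy flights in a one-dimensional multiwell potential do not concentrate at the global minimum. None of these lower bounds concerns nice functions.

### 1.2 Motivation

The identity above describes one step of SGD. Making progress in a direction of low curvature takes about $\kappa$ steps, during which stable noise accumulates to size $\kappa^{1/\alpha}\delta$. This is much larger than $3\delta$ when $\kappa$ is large. Leaving the ball does not by itself imply failure, since a schedule could pause the noise, restart, or wait for a lucky jump. We therefore ask for the smallest radius at which some schedule is guaranteed to work.

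### 1.3 Contributions

The table lists the critical values of $R$, in the worst case over the dimension. Here $\tilde\Theta$ hides a factor of at most $(\log\kappa)^{1/\alpha-1/2}$.

| Method | $\sigma$-nice | weakly nice |
|---|---|---|
| Gradient descent (GD) | $\tilde\Theta(\kappa)$ | $\Theta(\kappa)$ |
| SGD with the best schedule | $\tilde\Theta(\kappa^{1/\alpha})$ | $\Theta(\kappa)$ |

**Critical radius for $\sigma$-nice functions (Section 3).** We prove lower and upper bounds with the same exponent $1/\alpha$. Noise improves the worst-case guarantee in the window between $\kappa^{1/\alpha}$ and $\kappa$, and heavier tails narrow this window.

**Critical radius for weakly nice functions (Section 4).** For this class the window disappears. If $R\ge16\kappa$, the original function already satisfies the PL condition. If $R\le c\kappa$, every schedule can fail.

**Permanent failure (Section 5).** The lower bounds hold over an infinite horizon. With constant parameters, SGD even diverges to infinity, although the objective grows quadratically. The examples can also be made Lipschitz, so the radius $3$ in Sato and Iiduka (2023, Theorem 5.2) does not suffice for SGD.

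## 2 Preliminaries

**Notation and assumptions.** Fix $\alpha\in(1,2)$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We write $B(x;r)$ for a closed Euclidean ball. A function is $L$-smooth if its gradient is $L$-Lipschitz.

Let $A>0$ satisfy $\mathbb E e^{-tA}=\exp(-c_\alpha t^{\alpha/2})$, with $c_\alpha$ chosen so that $\mathbb E\sqrt A=1$. Let $g\sim\mathcal N(0,I_d/d)$ be independent of $A$. Then $u:=\sqrt A\,g$ is isotropic and $\alpha$-stable. For $t>0$,
$$c\min\{1,t^{-\alpha/2}\}\le\mathbb P(A>t)\le Ct^{-\alpha/2},\qquad \mathbb P(A\le t)\le\exp\big(-ct^{-\alpha/(2-\alpha)}\big).\tag{1}$$
The first estimate is standard (Feller, 1971, Section XIII.6), and the second is Chernoff's bound. Hence all negative moments of $A$ are finite, $\mathbb E\|u\|\le1$, and $\mathbb P(\|u\|>t)\le Ct^{-\alpha}$.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth. Each stochastic gradient is $\nabla f(x)+\tau u$, with $\tau>0$ fixed and an independent copy of $u$.

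By stability, SGD with learning rate $\eta_t$ and batch size $b_t$ is
$$x_{t+1}=x_t-\eta_t\nabla f(x_t)-\delta_tu_t,\qquad \delta_t=\frac{\eta_t\tau}{b_t^{(\alpha-1)/\alpha}},$$
where $u_t$ is a copy of $u$ independent of the past $\mathcal F_t$. The noise has the same shape for every batch size, as the smoothing theory of Sato and Iiduka assumes.

**Definition 2.1 (Schedule).** A schedule is any sequence of $\mathcal F_t$-measurable pairs $(\eta_t,\delta_t)\in[0,2/L]\times[0,\infty)$. It may depend on $f$.

We thus treat $\delta_t$ as a free real parameter. This includes every choice of integer batch sizes, and $\delta_t=0$ gives GD.

**Definition 2.2 (Smoothed function).** Set $\hat f_\delta(x):=\mathbb E[f(x-\delta u)-f(-\delta u)]$.

This differs from $\mathbb E f(x-\delta u)$ by a constant whenever the latter is finite, and it is defined for every $L$-smooth $f$. Gradients and almost-everywhere Hessians pass under the expectation. In particular, $\hat f_\delta$ is $L$-smooth and
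$$\|\nabla\hat f_\delta(x)-\nabla f(x)\|\le L\delta.\tag{2}$$

**Definition 2.3 (Nice functions of radius $R$).** Let $0<\mu\le L$, $\kappa:=L/\mu$, and $R\ge3$. Suppose $f$ is $L$-smooth and, for every $\delta>0$, $\hat f_\delta$ has a unique global minimizer $x_\delta^\star$, with $\|x^\star_\delta-x^\star_{\delta/2}\|\le\delta/2$.

- We write $f\in\mathcal S(L,\mu,R)$ if each $\hat f_\delta$ is $\mu$-strongly convex on $B(x_\delta^\star;R\delta)$.
- We write $f\in\mathcal W(L,\mu,R)$ if, on each of these balls,
$$\tfrac12\|\nabla\hat f_\delta(x)\|^2\ge\mu\big(\hat f_\delta(x)-\hat f_\delta(x_\delta^\star)\big)\ge\tfrac{\mu^2}2\|x-x_\delta^\star\|^2.$$

For $R=3$ these are the $\sigma$-nice condition with $\sigma=\mu$ and the weakly $(\mu,\mu)$-nice condition. We have $\mathcal S\subset\mathcal W$, and both classes shrink as $R$ grows.

The limit $x^\star:=\lim_jx^\star_{2^{-j}}$ exists, and it minimizes $f$ by (2). It satisfies $\|x^\star_\delta-x^\star\|\le\delta$ whenever $\delta$ is *dyadic*, meaning an integer power of $2$.

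## 3 Critical Radius for $\sigma$-nice Functions

### 3.1 Lower bound

Split $x=(v,z)$ into two blocks of equal dimension. Up to scaling, our example is
$$f(x)=\frac12\|v\|^2+\frac\Lambda2\|z\|^2-\rho\|v\|^2\sin\Big(\frac{\log\|v\|^2}{\rho}\Big)\,\chi\Big(\frac{\|z\|^2}{\rho^2\|v\|^2}\Big),\tag{3}$$
where $\chi$ is a cutoff, $\Lambda$ is of order $\kappa$, and $\rho$ is slightly smaller than $1/R$.

The ripples in (3) occupy a thin cone around $z=0$. Smoothing moves a point out of this cone, but gradient steps quickly bring it back. Intuitively, SGD needs noise of size $\rho\|v\|$ to stay outside, and this noise enlarges $v$ faster than the gradient shrinks it. Appendix B.1 proves the following result.

**Theorem 3.1 (Lower bound for $\sigma$-nice functions).** *Let $R\ge3$, and let $d\ge\kappa^2$ be even.*

*(i) If $\kappa\ge CR^\alpha(\log R)^{1-\alpha/2}$, there is $f\in\mathcal S(L,\mu,R)$ with $x^\star_\delta=0$ for all $\delta$ and $f(x)-f(0)\ge\frac\mu2\|x\|^2$ such that the following holds. For every schedule, every $x_0$ whose first block $v_0$ is nonzero, and every $\epsilon>0$,*
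$$\mathbb P\Big(\inf_{t\ge0}\|x_t\|\le\epsilon\Big)\le C\,\frac{\epsilon^2\|x_0\|^2}{\|v_0\|^4}.\tag{4}$$
*In particular, $\inf_t\|x_t-x^\star\|>0$ almost surely.*

*(ii) If only $\kappa\ge CR(\log R)^{1/\alpha-1/2}$, the same statement holds for schedules with $\delta_t\equiv0$.*

### 3.2 Upper bound

The exponent in part (i) is optimal. The next theorem combines the auxiliary sequence of Kleinberg et al. (2018) with the stages of Hazan et al. (2016). The former analysis requires bounded noise and $\eta<\mu/L^2$, which makes its confinement radius at least of order $\kappa\delta$. Appendix B.2 contains the proof.

**Theorem 3.2 (Upper bound for $\sigma$-nice functions).** *Let $f\in\mathcal S(L,\mu,R)$ with $R\ge C\kappa^{1/\alpha}$, in any dimension. Put $\eta_t=1/L$, $y_t:=x_t-\nabla f(x_t)/L$, and $N:=\lceil5\kappa\rceil$.*

*(i) Let $\delta$ be dyadic with $\|y_0-x^\star\|\le R\delta/4$, and use $\delta_t=2^{-\lfloor t/N\rfloor}\delta$. For every integer $M\ge1$,*
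$$\mathbb P\big(\|y_{MN}-x^\star\|\le2^{-M}R\delta/4\big)\ge1-CM\kappa/R^\alpha.$$

*(ii) For every $x_0$, there is a schedule under which $x_t\to x^\star$ almost surely.*

Part (i) uses a predetermined geometric schedule of the kind proposed by Sato and Iiduka. The schedule in part (ii) uses the current distance to $x^\star$. It is not a practical algorithm, but it belongs to the class covered by Theorem 3.1 and so locates the threshold.

## 4 Critical Radius for Weakly Nice Functions

A sufficiently large radius leaves no spurious stationary points to escape. The proof is in Appendix B.3.

**Proposition 4.1.** *If $f\in\mathcal W(L,\mu,R)$ and $R\ge16\kappa$, then*
$$\tfrac12\|\nabla f(x)\|^2\ge\tfrac\mu{12}\big(f(x)-f(x^\star)\big)\quad\text{for all }x.$$
*Thus GD with $\eta=1/L$ reduces the optimality gap by a factor of $1-1/(12\kappa)$ per step (Polyak, 1963).*

Noise cannot lower this threshold by more than a constant factor, as we prove in Appendix B.4.

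**Theorem 4.1 (Lower bound for weakly nice functions).** *Let $R\ge3$ and $\kappa\ge CR$, and let $d\ge\kappa^2$ be divisible by $3$. There is $f\in\mathcal W(L,\mu,R)$ with $x^\star_\delta=0$ for all $\delta$ and $f(x)-f(0)\ge\frac\mu2\|x\|^2$ such that (4) holds for every schedule. Here $v_0\ne0$ consists of the first $d/3$ coordinates of $x_0$.*

This example has two stiff blocks, $z$ and $w$, with different curvatures. Its main barrier changes sign when the two blocks are exchanged, so smoothing cancels it exactly on the subspace $z=w=0$. SGD contracts $z$ faster than $w$ and therefore meets the barrier with its obstructing sign. The idea that transverse noise creates a force along a valley is familiar from work on implicit regularization (Blanc et al., 2020).

## 5 Consequences for Implicit Graduated Optimization

The proofs for this section are in Appendices B.5 and B.6.

**Corollary 5.1.** *On the functions in Theorems 3.1(i) and 4.1, SGD with constant $\eta\le2/L$, constant $\delta>0$, and $v_0\ne0$ satisfies $\|x_t\|\to\infty$ almost surely.*

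Sato and Iiduka also assume that $f$ is Lipschitz. Such a function can satisfy quadratic growth only on balls of bounded radius, so the degrees of smoothing must then be bounded.

**Proposition 5.1.** *Fix any $\bar\delta>0$, and require Definition 2.3 only for $\delta\le\bar\delta$. In Theorems 3.1(i) and 4.1, global quadratic growth can be replaced by the property that $f$ is Lipschitz and has the unique global minimizer $0$. The bound (4) is unchanged.*

**Remark 5.1.** Our noise has a finite moment of every order in $(1,\alpha)$. The Lipschitz examples therefore satisfy Assumptions 2.1–2.3 of Sato and Iiduka (2023). With a fixed batch size, their degree of smoothing is a dimension-independently bounded multiple of ours, so their radius $3$ is covered by a constant $R$. Their centering condition holds for every decay rate because $x_\delta^\star=0$.

Nevertheless, by (4), the probability of ever reaching accuracy $\epsilon$ tends to zero with $\epsilon$. The convergence conclusion of their Theorem 5.2 therefore needs an additional hypothesis when applied to SGD. Its proof uses the PL inequality at iterates that have not been shown to remain in the ball where it holds.

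## 6 Conclusion

Under stable noise, implicit graduated optimization needs radius $\tilde\Theta(\kappa^{1/\alpha})$ on $\sigma$-nice functions and $\Theta(\kappa)$ on weakly nice functions. Passing from strong convexity to PL and QG thus removes the worst-case advantage of noise, up to a constant factor in the radius. Our lower bounds use isotropic additive noise, $\alpha<2$, $d\ge\kappa^2$, and $\eta_t\le2/L$. We do not know whether the logarithmic factor in Theorem 3.1 is necessary.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
- A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.
- G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.
- T.-S. Chiang, C.-R. Hwang, and S.-J. Sheu. Diffusion for global optimization in $\mathbb R^n$. *SIAM J. Control Optim.*, 1987.
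- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
- R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: When does SGD escape local minima? *ICML*, 2018.
- Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, and M. I. Jordan. Sampling can be faster than optimization. *PNAS*, 2019.
- S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2009.
- T. H. Nguyen, U. Şimşekli, M. Gürbüzbalaban, and G. Richard. First exit time analysis of stochastic gradient descent under heavy-tailed gradient noise. arXiv:1906.09069, 2019.
- G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
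- I. Pavlyukevich. Cooling down Lévy flights. arXiv:cond-mat/0701651, 2007.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 1963.
- N. Sato and H. Iiduka. Using stochastic gradient descent to smooth nonconvex functions: Analysis of implicit graduated optimization. arXiv:2311.08745, 2023. Numbering refers to the revised version with heavy-tailed noise.
- N. Sato and H. Iiduka. Explicit and implicit graduated optimization in deep neural networks. *AAAI*, 2025.
- H. Vardhan and S. U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052, 2022.
- X. Wang and C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: Characterization and control. arXiv:2510.20905, 2025.

## Appendix A. Lemmas for the Lower Bounds

Let $d=kn$ with $k\in\{2,3\}$, and write $x=(v,z)$ or $x=(v,z,w)$ with blocks in $\mathbb R^n$. Split $g=(g_1,\dots,g_k)$ in the same way. Let $r=(r_1,\dots,r_k)$ be the squared norms of the blocks of $x$, let $\partial_i:=\partial/\partial r_i$, and let $\mathbf 1:=(1,\dots,1)$. For $\rho\in(0,1/16]$ and $v\ne0$, put
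$$s:=\log r_1,\quad p:=\frac{r_2}{r_1},\quad q:=\frac{r_3}{r_1},\quad m:=\sqrt{\rho^2+p+q},\quad \bar m:=\min\{1,m\},$$
with $r_3=q=0$ if $k=2$. A superscript $+$ denotes a value after a step $x^+=x-\eta\nabla f(x)$ with $\eta\in[0,2/L]$.

### A.1 A supermartingale for every schedule

Proving transience with a nonnegative supermartingale is classical (Meyn and Tweedie, 2009). We need one that works at all noise levels simultaneously.

**Lemma A.1.** *There is $c_0>0$ with the following property. Let $K\ge1$, and let $V(r)$ be smooth on $\{r_1>0\}$. Suppose that, on this set,*

- *(V1) $c/r_1\le e^{-V}\le C\|x\|^2/r_1^2$;*
- *(V2) every gradient step has $v^+\ne0$ and $V^+\ge V$;*
- *(V3) $|\partial_1V|+\sum_ir_i\big(|\partial_iV|^2+|\partial_i^2V|\big)\le K/r_1$;*
- *(V4) for all $a\ge0$,*
$$V(r+ar_1\mathbf 1)-V(r)\ge\big(\tfrac12\log(1+a)-2\pi\big)_+-c_0\rho^\alpha\log(1+a/\rho^2).$$

*If $n\ge CK$, then (4) holds for every schedule.*

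**Proof.** Put $G:=e^{-V}$ and $\theta:=6K/n\le1$. We regard functions of $r$ also as functions of $x$.

*Gaussian noise.* Let $W_t$ be Brownian motion with covariance $tI_d/n$. On functions of $r$, its generator is $\mathcal A=\sum_i(\partial_i+\frac2nr_i\partial_i^2)$. Define
$$F(t,r):=G(r+t\mathbf 1)\,\varphi,\qquad \varphi:=1+\frac{\theta t}{r_1+t}.$$
Direct differentiation gives
$$\Big(\partial_t-\sum_i\partial_i\Big)F=\frac{\theta\,G(r+t\mathbf 1)}{r_1+t}.$$
By (V3), $|\partial_1G|+\sum_ir_i|\partial_i^2G|\le KG/r_1$. Apply this at $r+t\mathbf 1$, and use $\varphi\le2$, $r_1|\partial_1\varphi|\le\frac14$, and $r_1|\partial_1^2\varphi|\le\frac1{2(r_1+t)}$. We obtain
$$\sum_ir_i\partial_i^2F\le\frac{3K\,G(r+t\mathbf 1)}{r_1+t}.$$
Hence $\partial_tF\ge\mathcal AF$.

Since $n\ge2$, the first block of $x+W_t$ almost surely never vanishes. By Itô's formula, $F(a-t,x+W_t)$ is a nonnegative local supermartingale on $[0,a]$. Fatou's lemma gives
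$$\mathbb E\,G(x+W_a)\le F(a,r).\tag{5}$$

*Stable noise.* Let $\delta>0$ and $X:=\delta^2A/(kr_1)$. Given $A$, the vector $-\delta u$ has the law of $W_{r_1X}$. By (5) and (V4),
$$\frac{\mathbb E\,G(x-\delta u)}{G(x)}\le\mathbb E\big[J(X)(1+\theta\min\{1,X\})\big],\qquad J(a):=\Big(1+\frac a{\rho^2}\Big)^{c_0\rho^\alpha}\min\Big\{1,\frac{e^{2\pi}}{\sqrt{1+a}}\Big\}.$$
If $c_0\le1/4$, the first factor of $J$ is at most $2(1+a)^{1/4}$. Thus $J(a)\le1/4$ for $a\ge a_0:=(8e^{2\pi})^4$. For small $c_0$ and $a<a_0$, the logarithm of that factor is at most $1$, so
$$J(a)\le1+2c_0\rho^\alpha\log(1+a/\rho^2)\le3.$$
Consequently,
$$\frac{\mathbb E\,G(x-\delta u)}{G(x)}-1\le2c_0\rho^\alpha\,\mathbb E\big[\log(1+X/\rho^2);X<a_0\big]+3\theta\,\mathbb E\min\{1,X\}-\tfrac12\mathbb P(X\ge a_0).\tag{6}$$

Put $\xi:=\min\{1,(\delta^2/(kr_1))^{\alpha/2}\}$. By (1), $\mathbb P(X\ge a_0)\ge c\xi$, and $\mathbb P(X>t)\le C\xi t^{-\alpha/2}$ for $0<t\le a_0$. Since $\alpha<2$, integration gives $\mathbb E\min\{1,X\}\le C\xi$ and
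$$\mathbb E\big[\log(1+X/\rho^2);X<a_0\big]\le C\xi\int_0^\infty\frac{t^{-\alpha/2}}{\rho^2+t}\,dt\le C\xi\rho^{-\alpha}.$$
The right side of (6) is therefore at most $\xi(Cc_0+C\theta-c)$. This is negative when $c_0$ and $K/n$ are small.

Together with (V2), this shows that $G(x_t)$ is a nonnegative supermartingale under every schedule. By (V1), the event $\inf_t\|x_t\|\le\epsilon$ implies $\sup_tG(x_t)\ge c/\epsilon^2$. The maximal inequality and the upper bound in (V1) give (4). ∎

### A.2 Bounds on the perturbations

**Lemma A.2.** *Let $\beta(s,p,q)$ be smooth and let $\omega(p,q)\in[0,1]$. Suppose every derivative of $\beta$ of order $i$ in $s$ and total order $j$ in $(p,q)$, with $i+j\le2$, is bounded in absolute value by $C\omega\bar m^{1-i}m^{-2j}$. Set $P:=r_1\beta$, and $P:=0$ when $v=0$. Then, for $v\ne0$,*
$$|P|\le C\omega\bar m\|v\|^2,\qquad \|\nabla P\|\le C\omega\|v\|,\qquad \|\nabla^2P\|\le C\omega/\bar m.$$
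*Moreover, $|\partial_1P|\le C$, $|\partial_iP|\le C/\rho$ for $i\ge2$, and $P$ is $(C/\rho)$-smooth on $\mathbb R^d$. If also $\omega\bar m\le C\rho$, then*
$$|\hat P_\delta(x)|\le C(\rho+1/R)\|x\|^2\quad\text{whenever }\|x\|\ge R\delta.\tag{7}$$

**Proof.** Let $\mathcal D:=\partial_s-p\partial_p-q\partial_q$. Then
$$\partial_1P=\beta+\mathcal D\beta,\quad \partial_2P=\beta_p,\quad r_1\partial_1^2P=\mathcal D\beta+\mathcal D^2\beta,\quad r_1\partial_1\partial_2P=\mathcal D\beta_p,\quad r_1\partial_2^2P=\beta_{pp}.$$
Since $p,q\le m^2$, these are bounded by $C\omega$ times $1$, $1/m$, $1/\bar m$, $1/m^2$, and $1/m^3$, respectively. The same bounds hold when any index $2$ is replaced by $3$.

Write $x^{(i)}$ for the $i$-th block. The gradient has blocks $2(\partial_iP)x^{(i)}$, and the Hessian has blocks
$$2(\partial_iP)1_{i=j}I+4(\partial_i\partial_jP)x^{(i)}x^{(j)\top}.$$
The pointwise bounds follow from $\|z\|,\|w\|\le m\|v\|$. They show that $P$ is $C^1$ across $v=0$. Its Hessian is at most $C/\rho$ off this subspace, so its gradient is $(C/\rho)$-Lipschitz.

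For (7), consider $|P(x-\delta u)-P(-\delta u)|$. If $\delta\|u\|\le\|x\|$, the value bound makes it at most $C\rho\|x\|^2$. Otherwise, the gradient bound makes it at most $C\delta\|u\|\|x\|$. Taking expectations proves (7). ∎

### A.3 Common setup for the two examples

Multiplying $f$ by a constant only rescales $L$, $\mu$, and the learning rates. We may therefore take $\mu=1/100$ and $L=4\Lambda$, where $\Lambda=\kappa/400$. We may also assume that $R$ exceeds a large constant, since this only changes the constants in the hypotheses. Both examples have the form
$$f=\tfrac12r_1+\tfrac\Lambda2r_2+\tfrac{\Lambda'}2r_3+P,\qquad \Lambda\ge\Lambda'\ge C_*/\rho,\tag{8}$$
with $P$ as in Lemma A.2. The large constant $C_*$ is chosen last, and constants in the estimates below do not depend on it. The hypothesis $d\ge\kappa^2$ gives $n\ge C_*^2/\rho^2$.

By Lemma A.2, $\|\nabla^2P\|\le\Lambda'/2$ and $|2\partial_iP|\le\Lambda'/2$ for $i\ge2$. In particular, $f$ is $2\Lambda$-smooth. A gradient step multiplies block $i$ by $1-2\eta\partial_if$. Since $\eta\le1/(2\Lambda)$, all these factors are at least $1/4$, and
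$$|s^+-s|\le C\eta,\qquad p^+\le e^{-\eta\Lambda/2}p,\qquad e^{-7\eta\Lambda'}q\le q^+\le e^{7\eta\Lambda'}q.\tag{9}$$

We use three further elementary facts.

*Logarithms.* If $a\ge1/3$, $t\in[0,1]$, and $0\le a^+\le e^{-t}a$, then $(1+a^+)/(1+a)\le1-t/8$. Hence
$$\log(1+a)-\log(1+a^+)\ge t/8.\tag{10}$$

*Linear forms.* If $Y=\sum_ia_ir_i$ with $a_i\in[0,1]$ and $a_1\ge\rho^2$, then
$$|\partial_1\log Y|\le\frac1{r_1},\qquad r_i|\partial_i\log Y|^2=r_i|\partial_i^2\log Y|\le\frac1{\rho^2r_1}.\tag{11}$$

*Staircases.* Let $|t|_\circ$ be the distance from $t$ to $2\pi\mathbb Z$. For $\lambda\in(0,1]$, integrating a periodic bump gives a smooth nondecreasing function $S_\lambda$ with
$$S_\lambda(0)=0,\quad S_\lambda(t+2\pi)=S_\lambda(t)+2\pi,\quad S_\lambda'\le C/\lambda,\quad |S_\lambda''|\le C/\lambda^2,$$
and $S_\lambda'(t)=0$ whenever $|t|_\circ\ge\lambda$. It satisfies
$$|S_\lambda(t)-t|\le2\pi,\qquad S_\lambda(t+a)-S_\lambda(t)\ge(a-2\pi)_+\quad(a\ge0).\tag{12}$$

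## Appendix B. Proofs of the Theorems and Propositions

### B.1 Proof of Theorem 3.1

Take $k=2$ and $\Lambda'=\Lambda$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Set
$$\rho:=\frac{c_1}{R(\log R)^{1/\alpha-1/2}},\qquad \beta:=-\rho\sin(s/\rho)\,\chi(p/\rho^2).$$
By (1), we can choose $c_1$ so that $\mathbb P(\sqrt A\le16\rho R)\le R^{-3}$.

On the support of $\beta$ we have $\rho\le m\le3\rho$. Thus Lemma A.2, including (7), applies with $\omega=1_{p\le4\rho^2}$. The hypothesis of part (ii) gives $\Lambda\ge C_*/\rho$, and that of part (i) gives the stronger bound $\Lambda\ge C_*\rho^{-\alpha}$.

**Niceness.** Let $\|x\|\le R\delta$. If $\omega=1$ at $x-\delta u$, then
$$\Big\|g_2-\frac z{\delta\sqrt A}\Big\|\le\frac{2\rho R}{\sqrt A}+2\rho\|g_1\|.$$
The right side is at most $1/4$ unless $\sqrt A\le16\rho R$ or $\|g_1\|>1$.

Among balls of a given radius, the centered ball has the largest centered Gaussian measure (Anderson, 1955). Also, $\|g_i\|^2$ has mean $1/2$ and variance $1/(2n)$. Chebyshev's inequality therefore bounds the probability that $\omega=1$ by $R^{-3}+C/n$. It follows that
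$$\nabla^2\hat f_\delta(x)\succeq\big(1-C\rho^{-1}(R^{-3}+n^{-1})\big)I\succeq\tfrac12I\quad\text{on }B(0;R\delta).$$

The function $\hat f_\delta$ is even and vanishes at $0$, so $\hat f_\delta(x)\ge\|x\|^2/4$ on this ball. Smoothing leaves the quadratic part of (8) unchanged, so (7) gives the same bound outside the ball. Hence $x_\delta^\star=0$ and $f\in\mathcal S(L,\mu,R)$. Letting $\delta\to0$ gives $f(x)\ge\|x\|^2/4$.

**The supermartingale.** For a large constant $C_1$, define
$$V:=\rho\,S_{1/4}(s/\rho)-\zeta\log(1+p/\rho^2),\qquad \zeta:=C_1/\Lambda\le\rho.$$

*(V1).* This follows from (12) and $0\le\zeta\log(1+p/\rho^2)\le1+\log(1+p)$.

*(V2).* Suppose first that $p>\rho^2$. By (9), the first term of $V$ decreases by at most $C\eta$. By (10), the second increases by at least $\zeta\eta\Lambda/16=C_1\eta/16$. Thus $V^+\ge V$ if $C_1$ is large.

Now suppose that $p\le\rho^2$. The second term does not decrease, and
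$$\partial_1f=\tfrac12-\cos(s/\rho)-\rho\sin(s/\rho).$$
If $|s/\rho|_\circ\le1/2$, this is negative, so $s^+\ge s$. Otherwise, $|s^+-s|/\rho\le C/(\Lambda\rho)\le1/4$, and the first term of $V$ is unchanged.

*(V3).* Write $\log(1+p/\rho^2)=\log(\rho^2r_1+r_2)-\log(\rho^2r_1)$. The chain rule and (11) give (V3) with $K=C/\rho^2$.

*(V4).* The shift $r\mapsto r+ar_1\mathbf 1$ increases $s$ by $\log(1+a)$ and replaces $p$ by $(p+a)/(1+a)\le p+a$. By (12), the change in $V$ is at least
$$\big(\log(1+a)-2\pi\rho\big)_+-\zeta\log(1+a/\rho^2).$$
In part (i), $\zeta\le(C_1/C_*)\rho^\alpha\le c_0\rho^\alpha$, as required.

Lemma A.1 now proves part (i). Part (ii) follows from (V1) and (V2) alone. ∎

### B.2 Proof of Theorem 3.2

**One stage.** Keep a dyadic $\delta$ fixed, put $D:=R\delta$, and suppose $\|y_0-x^\star\|\le D/4$. The hypothesis allows us to assume $R\ge128$. Define
$$e_t:=y_t-x^\star_\delta,\qquad a_t:=(1-1/\kappa)^tD/2.$$
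Then $\|e_0\|\le a_0$ and $a_N\le D/256$. Let $T$ be the smaller of $N$ and the first time at which $\|e_t\|>a_t+D/256$. Call the stage *bad* if this inequality holds at $T$.

For $t<T$, the point $y_t$ lies in the ball of strong convexity. Thus the conditional mean $\bar e:=e_t-\nabla\hat f_\delta(y_t)/L$ of $e_{t+1}$ satisfies
$$\|\bar e\|\le(1-1/\kappa)\|e_t\|.\tag{13}$$
The map $x\mapsto x-\nabla f(x)/L$ is $2$-Lipschitz. Hence $\nu:=e_{t+1}-\bar e$ is conditionally centered, and $\|\nu\|\le2\delta(\|u_t\|+1)$.

The function $h(e):=\sqrt{D^2+\|e\|^2}-D$ is $1$-Lipschitz and $(1/D)$-smooth. Set $\Psi_t:=\min_{\|e'\|\le a_t}h(e_t-e')$, so that $\Psi_0=0$. Let $e'$ be the projection of $\bar e$ onto $B(0;a_{t+1})$. By (13), $h(\bar e-e')\le\Psi_t$. Therefore
$$\Psi_{t+1}\le\Psi_t+\langle\nabla h(\bar e-e'),\nu\rangle+\min\{2\|\nu\|,\|\nu\|^2/(2D)\}.$$
The conditional expectation of the last term is at most
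$$C\int_0^\infty\min\{1,a/D\}(\delta/a)^\alpha\,da\le CDR^{-\alpha}.$$
Summing up to $T$ gives $\mathbb E\Psi_T\le CD\kappa R^{-\alpha}$.

On a bad stage, $\Psi_T\ge cD$ and $\|y_T-x^\star\|\le C\Psi_T$. On any other stage, $T=N$ and $\|y_N-x^\star\|\le D/128+\delta\le D/64$. Thus
$$\mathbb P(\text{bad})\le C\kappa R^{-\alpha},\qquad \mathbb E\|y_T-x^\star\|\le D/64+CD\kappa R^{-\alpha}\le D/32.\tag{14}$$

**Part (i).** A stage that is not bad supplies the initial condition for the next stage, with $\delta/2$ in place of $\delta$. Apply (14) and a union bound over $M$ stages.

**Part (ii).** Let $\Delta_j$ be the distance from $y_t$ to $x^\star$ at the start of stage $j$. If it is zero, turn off the noise. Otherwise, use the smallest dyadic $\delta$ with $\Delta_j\le R\delta/4$, and end the stage at $T$.

Then $D<8\Delta_j$, so (14) gives $\mathbb E\Delta_{j+1}\le\frac14\mathbb E\Delta_j$. Before the end of stage $j$, we have $\|y_t-x^\star\|\le16\Delta_j$. Each stage has between $1$ and $N$ steps, so
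$$\mathbb E\sum_t\|x_{t+1}-x^\star\|\le\mathbb E\sum_t\big(\|y_t-x^\star\|+\delta_t\big)\le CN\sum_j\mathbb E\Delta_j<\infty.$$
Hence $x_t\to x^\star$ almost surely. ∎

### B.3 Proof of Proposition 4.1

Let $\Delta:=\|x-x^\star\|>0$, and choose a dyadic $\delta\in[2\Delta/R,4\Delta/R)$. Then $\Delta/2\le\|x-x_\delta^\star\|\le R\delta$.

Put $\Gamma:=\|\nabla\hat f_\delta(x)\|$. Definition 2.3 gives $\Gamma\ge\mu\Delta/2$. Since $R\ge16\kappa$, we have $L\delta\le\mu\Delta/4\le\Gamma/2$. By (2), $\|\nabla f(x)\|\ge\Gamma/2$ and
$$f(x)-f(x^\star)\le\hat f_\delta(x)-\hat f_\delta(x^\star)+L\delta\Delta\le\frac{\Gamma^2}{2\mu}+\frac{\Gamma^2}\mu\le\frac6\mu\|\nabla f(x)\|^2.\qquad∎$$

### B.4 Proof of Theorem 4.1

Take $k=3$, $\rho:=c_2/R$, and $\Lambda':=\Lambda/C_2$. The small constant $c_2$ and the large constant $C_2\ge28$ are fixed below. The hypothesis $\kappa\ge CR$ ensures (8) and $\Lambda'\ge4C_2$. Define
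$$\beta:=-8\,\frac{\rho^2+q-p}{m^2}\,\Theta(m,\sin s),\qquad \Theta(m,\xi):=\frac{m\xi}{\sqrt{m^2+\xi^2}}.$$
Write $P=P_0+P_1$, where $P_0$ has numerator $\rho^2$ and $P_1$ has numerator $q-p$ in the first fraction.

For $|\xi|\le1$ and $i+j\le2$, we have $|\partial_\xi^i\partial_m^j\Theta|\le C\bar m^{1-i}m^{-j}$. When $m\le1$, this follows from $|\Theta|\le m$ and homogeneity of degree one. When $m\ge1$, it follows because $\Theta$ is a smooth function of $(\xi,1/m)\in[-1,1]\times[0,1]$.

Since $\partial_pm=\partial_qm=1/(2m)$, Lemma A.2 applies to $P_1$ and $P$ with $\omega=1$. It applies to $P_0$, including (7), with $\omega=\rho^2/m^2$.

**Niceness on the subspace $z=w=0$.** Exchanging $z$ and $w$ changes the sign of $P_1$ and preserves the law of $u$. The smoothing of $P_1$ therefore vanishes on this subspace, and
$$\phi(v):=\hat f_\delta(v,0,0)=\tfrac12\|v\|^2+\psi(v),\qquad \psi(v):=\widehat{(P_0)}_\delta(v,0,0).$$
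We claim that $\|\nabla\psi(v)\|\le\|v\|/2$ for $\|v\|\le R\delta$.

At the random point $(v,0,0)-\delta u$,
$$\frac1m\le\frac{\|v-\delta\sqrt A g_1\|}{\delta\sqrt A\|g_2\|}\le\max\{1,\|v\|/\delta\}\,Z,\qquad Z:=\frac{A^{-1/2}+\|g_1\|}{\|g_2\|}.$$
Independence, (1), and the moments of the chi-squared distribution give $\mathbb EZ^3\le C$ and $\mathbb E[Z^2(1+\sqrt A\|g_1\|)]\le C$.

For $\|v\|\le\delta$, Lemma A.2 gives $\|\nabla^2\psi(v)\|\le C\rho^2\,\mathbb E[Z^2+Z^3]\le1/2$, and $\nabla\psi(0)=0$ by symmetry. For $\delta\le\|v\|\le R\delta$, it gives
$$\|\nabla\psi(v)\|\le C\rho^2R^2\|v\|\,\mathbb E\big[Z^2(1+\sqrt A\|g_1\|)\big]\le Cc_2^2\|v\|.$$
The claim follows for small $c_2$. Consequently, for $\|v\|\le R\delta$,
$$\|\nabla\phi(v)\|\ge\tfrac12\|v\|,\qquad \tfrac14\|v\|^2\le\phi(v)\le\tfrac34\|v\|^2.$$
By (7), the lower bound on $\phi$ also holds for all larger $v$.

**Niceness elsewhere.** Write $e=(z,w)$. The function $\hat f_\delta(v,\cdot)$ is even, $(\Lambda'/2)$-strongly convex, and $2\Lambda$-smooth. Hence
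$$\phi(v)+\tfrac{\Lambda'}4\|e\|^2\le\hat f_\delta(v,e)\le\phi(v)+\Lambda\|e\|^2.$$
In particular, $\hat f_\delta(x)\ge\|x\|^2/4$ everywhere. Letting $\delta\to0$ gives the same bound for $f$.

Let $\|x\|\le R\delta$ and $\Gamma:=\|\nabla\hat f_\delta(x)\|$. Strong convexity in $e$ gives $\Lambda'\|e\|/2\le\Gamma$. The bound $\|\nabla^2P\|\le\Lambda'/2$ then gives
$$\tfrac12\|v\|\le\|\nabla\phi(v)\|\le\Gamma+\Lambda'\|e\|/2\le2\Gamma.$$
Thus $\hat f_\delta(x)\le12\Gamma^2+4C_2\Gamma^2/\Lambda'\le13\Gamma^2$. This proves $f\in\mathcal W(L,\mu,R)$ with $x_\delta^\star=0$.

**The barrier.** Put $\ell:=p/(\rho^2+q)$. There is a small constant $c_3$ such that
$$\ell\le1/3\ \text{ and }\ |s|_\circ\le c_3\bar m\quad\Longrightarrow\quad s^+-s\ge\eta.\tag{15}$$
Indeed, under these conditions,
$$\beta_s=-8\,\frac{1-\ell}{1+\ell}\,\frac{\cos s}{(1+\sin^2s/m^2)^{3/2}}\le-3.$$
The expression $\beta-p\beta_p-q\beta_q$ vanishes for $s\in2\pi\mathbb Z$, and its $s$-derivative is bounded by $C$. Its absolute value is therefore at most $Cc_3\le1$. Hence $\partial_1f\le-1$, and $s^+-s\ge2\log(1+2\eta)\ge\eta$.

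**The supermartingale.** With $\zeta:=1/(7\Lambda')\le\rho$, define
$$h_1:=\log\frac{1+q/\rho^2}{1+q},\quad h_2:=\log(1+\ell),\quad U:=s+\zeta(h_1-h_2),\quad V:=S_{c_3\rho/2}(U).$$
In terms of $r$,
$$U=\log r_1+\zeta\big[2\log(\rho^2r_1+r_3)-\log(\rho^2r_1+r_2+r_3)-\log(r_1+r_3)-2\log\rho\big].\tag{16}$$

*(V1).* Use (12), $0\le\zeta h_1\le1$, and $0\le\zeta h_2\le1+\log(1+p)$.

*(V2).* The function $h_1$ is $1$-Lipschitz in $\log q$. By (9), $\zeta h_1$ decreases by at most $\eta$, and $\ell^+\le e^{-\eta\Lambda/4}\ell$. In particular, $h_2$ does not increase. There are three cases.

1. If $\ell>1/3$, then (10) gives $U^+-U\ge-C\eta+C_2\eta/224$. This is nonnegative for large $C_2$.
2. If $\ell\le1/3$ and $|s|_\circ\le c_3\bar m$, then $U^+\ge U$ by (15).
3. Suppose $\ell\le1/3$ and $|s|_\circ>c_3\bar m$. Here $0\le h_1\le2\log(\bar m/\rho)$ and $0\le h_2\le\log(4/3)$. For large $C_*$,
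$$|U-s|\le2\zeta\bar m/\rho\le c_3\bar m/4,\qquad U^+\ge U-C\eta\ge U-c_3\rho/4.$$
The interval $[U-c_3\rho/4,U]$ is at distance at least $c_3\rho/2$ from $2\pi\mathbb Z$. The staircase is constant there, so $V^+\ge V$.

*(V3).* By (11), (16), and $\zeta\le\rho$, for every $i$ we have
$$|\partial_1U|\le C/r_1,\qquad r_i|\partial_iU|^2\le C/r_1,\qquad r_i|\partial_i^2U|\le C/(\rho r_1).$$
The first two derivatives of the staircase are bounded by $C/\rho$ and $C/\rho^2$. This gives (V3) with $K=C/\rho^2$.

*(V4).* Differentiating (16) gives
$$\sum_i\partial_iU=\frac1{r_1}+\zeta\Big[\frac{2+2\rho^2}{\rho^2r_1+r_3}-\frac{2+\rho^2}{\rho^2r_1+r_2+r_3}-\frac2{r_1+r_3}\Big]\ge\frac1{2r_1}.$$
Thus $U(r+ar_1\mathbf 1)-U(r)\ge\frac12\log(1+a)$, and (12) gives (V4).

Lemma A.1 completes the proof. ∎

### B.5 Proof of Corollary 5.1

Fix $M,\epsilon>0$. The noise has a positive density. On the event $\|x_t\|\le M$, the conditional probability that $\|x_{t+1}\|\le\epsilon$ is therefore bounded below by a positive number independent of $t$.

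By the conditional Borel–Cantelli lemma, infinitely many visits to $B(0;M)$ almost surely imply a visit to $B(0;\epsilon)$. Taking countably many $M$ and $\epsilon$, we see that $\liminf_t\|x_t\|<\infty$ almost surely implies $\inf_t\|x_t\|=0$. The latter event has probability zero by (4). ∎

### B.6 Proof of Proposition 5.1

Let $f$ be either normalized example. For $H>0$, set
$$F:=2H\big(\sqrt{1+f/H}-1\big).$$
Then $\nabla F=(1+f/H)^{-1/2}\nabla f$. Every schedule for $F$ is thus a schedule for $f$ with smaller learning rates, so (4) carries over.

Since $f\ge0$ is $2\Lambda$-smooth, $\|\nabla f\|^2\le4\Lambda f$. It follows that $F$ is $2\sqrt{\Lambda H}$-Lipschitz and $4\Lambda$-smooth. Almost everywhere,
$$\|\nabla^2F-\nabla^2f\|\le4\Lambda\min\{1,f/H\}.\tag{17}$$

From $f\ge\|x\|^2/4$, inequality (2), and the Lipschitz bound, we obtain, for $\delta\le\bar\delta$,
$$F(x)\ge\tfrac15\|x\|\min\{\|x\|,\sqrt H\},\qquad |\hat F_\delta(x)-F(x)|\le4\Lambda\bar\delta\min\{\|x\|,\sqrt H\}.$$
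Hence $\hat F_\delta>0$ outside $B(0;D)$, where $D:=\max\{R,21\Lambda\}\bar\delta$ does not depend on $H$.

By (17) and dominated convergence, $\nabla^2(\hat F_\delta-\hat f_\delta)\to0$ as $H\to\infty$, uniformly for $x\in B(0;D)$ and $\delta\le\bar\delta$. Both functions have value and gradient zero at the origin. On this ball, their gradients therefore differ by $o(1)\|x\|$ and their values by $o(1)\|x\|^2$.

We proved that $\hat f_\delta\ge\|x\|^2/4$ everywhere. On $B(0;R\delta)$, we also proved either $\nabla^2\hat f_\delta\succeq I/2$ or $\hat f_\delta\le13\|\nabla\hat f_\delta\|^2$. The latter implies $\|x\|\le8\|\nabla\hat f_\delta\|$. For large $H$, the origin is therefore the unique global minimizer of $\hat F_\delta$, and the required inequalities hold with $\mu=1/100$. ∎
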